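# Pattern-based CRFs with weighted context-free grammars: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider MAP inference in the *Grammatical Pattern-Based CRF model* (`GPB`), where the energy of a string $x\in D^n$ is the cost of the patterns it contains plus the weight of its best parse. Takhanov and Kolmogorov proved that this energy can be minimized in $O(|R|(nL)^3)$ time, where $R$ is the set of grammar rules and $L$ is the total length of the pattern words. We give a short, self-contained proof. It describes a partial labeling by the set of unfinished patterns that it has not contradicted. With this description, correctness needs no combinatorics of strings. The time bound follows because each such set is determined by its leftmost member. The same calculation verifies the original algorithm and handles interaction grammars.

## 1 Introduction

In sequence labeling, one predicts a string $x=x_1\ldots x_n$ over a finite alphabet $D$ by minimizing an energy. A *pattern-based CRF* [15, 12] fixes a set of words $\Lambda$ and charges for each of their occurrences in $x$. The charge may have either sign and may depend on the position. A *weighted context-free grammar* charges for the rules used to derive $x$, and so can link distant labels. The `GPB` model of Takhanov and Kolmogorov [13] adds the two costs:

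$$F(x)=f(x)+g_S(x). \tag{1}$$

Here $f(x)$ is the total cost of the occurrences, and $g_S(x)$ is the least weight of a derivation of $x$ from the start symbol $S$.

Let the grammar be in Chomsky normal form (`CNF`), with nonterminals $N$ and rules $R$, and let $L=\sum_{w\in\Lambda}|w|$. The main result of [13] (Theorem 2 and Section 3.2 of the arXiv version) is an algorithm that computes $M=\min_{x\in D^n}F(x)$ in $O(|R|(nL)^3)$ time and $O(|N|(nL)^2)$ space. The difficulty is that an occurrence may cross the boundary between the two halves of a rule $A\to BC$.

**Contributions.** We reprove this result with the same bounds (Theorem 2). The whole proof consists of Sections 2, 3.1 and 3.2, and it relies on no earlier result. We start from the list of all possible occurrences. As letters are read, we delete the occurrences that they contradict and pay for those that they complete. Reading a word in two pieces has the same effect as reading it at once, so boundaries need no special treatment.

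The proof also gives slightly more. Pattern costs may be $+\infty$, and the words in terminal rules need not belong to $\Lambda$. In Section 3.3 we deduce the correctness of the particular algorithm of [13], and in Section 4 we treat interaction grammars.

**Related work.** The proof in [13] describes a partial labeling by its longest suffix that is a prefix of a pattern. Its messages live on overlapping intervals. The argument uses a compatibility order on prefixes, a forest of suffixes, tables of partial costs, a correction for double counting, and an exchange argument on optimal labelings.

The other route we know is mentioned in [13], though not carried out there. One writes $f$ as a weighted Aho–Corasick automaton [1, 14], intersects it with the grammar by the weighted Bar-Hillel construction [3, 7, 8], and finds a cheapest derivation in the result [6]. This route also uses longest suffixes.

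Both routes must therefore show that the longest suffix can be updated without knowing the rest of the labeling, and that it determines all later costs. For our sets these two properties hold by definition. In exchange we have to count the sets, which takes a few lines (Lemma 1). The proof of Theorem 2 needs no prefix closure, suffix links, product grammar or subtraction of costs.

The ingredients have earlier sources. Indexing messages by a nonterminal and two states goes back to Bar-Hillel et al. [3], and our recurrence is the usual `CYK` recurrence on a lattice [4]. Tracking all partial matches is the subset construction, familiar from bit-parallel string matching [2]. For higher-order CRFs, related groupings of labelings appear in [9, 11]. Closest to our argument is the MaxSAT algorithm of Sæther, Telle and Vatshelle [10], whose tables are indexed by sets of clauses. Lemma 1 is an interval version of the counting idea in their Lemma 5. What we add is the use of these states to shorten the proof for `GPB`s.

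## 2 Notation and preliminaries

We assume that $n\ge 1$ and that $\Lambda$ is a non-empty set of non-empty words. (An empty word would only add a constant to $F$.) An operation on weights takes unit time, and space bounds exclude the input.

- A *pattern* $\alpha$ is a word placed on an interval $[i_\alpha,j_\alpha]\subseteq[1,n]$. Its restriction to $[i,j]$ is denoted $\alpha_{i:j}$. A labeling $x\in D^n$ is placed on $[1,n]$.
- Two patterns *agree* if they have the same letter at every common position. In particular, patterns on disjoint intervals agree.
- $\Pi^\circ$ is the set of all placements of words from $\Lambda$. Their total length is at most $nL$. Each $\alpha\in\Pi^\circ$ has a cost $c_\alpha\in\mathbb R\cup\{+\infty\}$.
- For a pattern $x$, the value $f(x)$ is the total cost of the members of $\Pi^\circ$ contained in $x$.

**States.** A *state* is a pair $p=(t,Q)$, where $t\in[0,n]$ and $Q\subseteq\Pi^\circ$ is a set of patterns that end after $t$. We write $t_p=t$. The initial state is $p_0=(0,\Pi^\circ)$.

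A word $y$ with $t+|y|\le n$ is *read* from $p$ as follows. Place $y$ on $[t+1,t+|y|]$ and delete from $Q$ the patterns that do not agree with it. Then split the remaining patterns into two groups:

- those that end inside $y$ are *paid*, and their total cost is denoted $c(p,y)$;
- the others form a set $Q'$, and the new state is $p\cdot y=(t+|y|,Q')$.

Whenever we write $p\cdot y$ or $c(p,y)$, we assume $t_p+|y|\le n$. These definitions give

$$p\cdot uv=(p\cdot u)\cdot v,\qquad c(p,uv)=c(p,u)+c(p\cdot u,v), \tag{2}$$

$$c(p_0,x)=f(x)\qquad\text{for } x\in D^n. \tag{3}$$

Indeed, a pattern agrees with $uv$ exactly when it agrees with both $u$ and $v$, and a paid pattern ends in exactly one of them. This is (2). A pattern agrees with a full labeling exactly when it is contained in it, which is (3).

**Lemma 1.** *For each $t\in[0,n]$ there are at most $L$ distinct states $p_0\cdot x$ with $x\in D^t$.*

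*Proof.* Let $p_0\cdot x=(t,Q)$. If every member of $Q$ starts after $t$, then $Q=\{\beta\in\Pi^\circ\mid i_\beta>t\}$. Otherwise choose $\alpha\in Q$ with the smallest $i_\alpha$. Then $i_\alpha\le t<j_\alpha$ and $x_{i_\alpha:t}=\alpha_{i_\alpha:t}$, so

$$Q=\{\beta\in\Pi^\circ\mid i_\beta\ge i_\alpha,\ j_\beta>t,\ \beta\text{ agrees with }\alpha_{i_\alpha:t}\}.$$

Thus $\alpha$ determines $Q$. A word $w$ has at most $|w|-1$ placements that cover both $t$ and $t+1$. Hence there are at most $1+\sum_{w\in\Lambda}(|w|-1)\le L$ states. $\square$

## 3 Minimization for general grammars

Following [13], we let a `CNF` grammar have binary rules $A\to BC$ and terminal rules $A\to w$, where $w$ is a non-empty word. Each rule $r$ has a weight $\nu(r)\in\mathbb R$, and every nonterminal occurs in some rule. As usual, $S\to\varepsilon$ is allowed only if $S$ occurs on no right-hand side. Since $n\ge1$, we can discard this rule.¹

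Let $g_A(y)$ be the least weight of a derivation of $y$ from $A$. A minimum over the empty set is $+\infty$. The quantities we want are

$$\mu_A(p,q)=\min_{y:\;p\cdot y=q}\big[c(p,y)+g_A(y)\big]. \tag{4}$$

Algorithm 1 stores them in messages $M_A(p,q)$. We write $a\leftarrow b$ for the update $a:=\min\{a,b\}$.

> **Algorithm 1.** Minimizing $F(x)$
>
> 1. Set $V:=\{p_0\}$. All messages are initially $+\infty$.
> 2. **For** each $p\in V$, in order of increasing $t_p$, and each rule $r=A\to w$ with $t_p+|w|\le n$: add $p\cdot w$ to $V$ and update
> $$M_A(p,p\cdot w)\leftarrow c(p,w)+\nu(r).$$
> 3. **For** all $p,m,q\in V$ with $t_p<t_m<t_q$, in order of increasing $t_q-t_p$, and each rule $r=A\to BC$: update
> $$M_A(p,q)\leftarrow M_B(p,m)+M_C(m,q)+\nu(r).$$
> 4. **Return** $\min\{M_S(p_0,q)\mid q\in V,\ t_q=n\}$.

**Theorem 2.** *Algorithm 1 returns $M=\min_{x\in D^n}F(x)$. It takes $O(|R|(nL)^3)$ time and $O(|N|(nL)^2)$ space.*

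¹ The algorithm of [13] needs this convention too. With $n=1$ and the rules $S\to AS$, $A\to a$, $S\to\varepsilon$, it would return $+\infty$.

### 3.1 Proof of Theorem 2

We show by induction on $t_q-t_p>0$ that the final value of $M_A(p,q)$ is $\mu_A(p,q)$ for all $p,q\in V$. Split the minimum in (4) according to the first rule of the derivation. Terminal rules contribute exactly the values in step 2. By (2), a rule $r=A\to BC$ contributes $\nu(r)$ plus

$$
\begin{aligned}
&\min_{u,v:\;p\cdot uv=q}\big[c(p,uv)+g_B(u)+g_C(v)\big]\\
&\quad=\min_m\Big(\min_{u:\;p\cdot u=m}\big[c(p,u)+g_B(u)\big]+\min_{v:\;m\cdot v=q}\big[c(m,v)+g_C(v)\big]\Big)\\
&\quad=\min_m\big[\mu_B(p,m)+\mu_C(m,q)\big].
\end{aligned}\tag{5}
$$

Every derivable word is a non-empty concatenation of words from terminal rules, and step 2 makes $V$ closed under reading those words. So only states $m\in V$ with $t_p<t_m<t_q$ can give finite terms. By the induction hypothesis, these are the terms used in step 3. This completes the induction.

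By (4) and (3), step 4 returns $\min_{x\in D^n}[c(p_0,x)+g_S(x)]=M$.

### 3.2 Algorithm's complexity

Lemma 1 gives $|V|\le nL+1$. Represent a state by its position and a bit vector indexed by $\Pi^\circ$, and keep the vectors for each position in a binary trie. Comparing $w$ letter by letter with every member of $\Pi^\circ$ gives $p\cdot w$ and $c(p,w)$ in $O(nL)$ time. The same time suffices to find or insert $p\cdot w$ in $V$.

Steps 1 and 2 therefore take $O(|R|(nL)^2)$ time, and step 3 takes $O(|R|(nL)^3)$ time. The states occupy $O((nL)^2)$ space and the messages occupy $O(|N|(nL)^2)$ space. This completes the proof of Theorem 2. $\square$

To recover an optimal labeling and its derivation, store with each message the rule and the middle state of its best update.

### 3.3 The original algorithm

Theorem 2 of [13] is phrased as the correctness of one particular algorithm, so we prove that statement as well. In this subsection pattern costs are finite, as they are in [13].

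Let $\Pi$ consist of the prefixes of members of $\Pi^\circ$, together with the empty patterns $\varepsilon_t$ on $[t+1,t]$ for $t\in[0,n]$. Let $lsp(x)$ be the longest suffix of a pattern $x$ that lies in $\Pi$. Write $\beta\succ\alpha$ if $\alpha$ and $\beta$ agree, $i_\beta\ge i_\alpha$ and $j_\beta>j_\alpha$.

The algorithm of [13] starts from messages equal to $+\infty$. For $\alpha,\beta,\gamma\in\Pi$, it performs the updates

$$
\begin{aligned}
M'_A(\alpha,lsp(\alpha w))&\leftarrow f(\alpha w)+\nu(A\to w),\\
M'_A(\alpha,\beta)&\leftarrow M'_B(\alpha,\gamma)+M'_C(\gamma,\beta)-f(\gamma)+\nu(A\to BC)\qquad(\beta\succ\gamma\succ\alpha).
\end{aligned}\tag{6}
$$

Updates of the second kind come last, in order of increasing $j_\beta-j_\alpha$. They are printed in [13] as assignments, but the proof there keeps the values from terminal rules, as we do. The output is $\min_{\beta:\,j_\beta=n}M'_S(\varepsilon_0,\beta)$.

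**Theorem 3.** *The algorithm given by (6) returns $M$.*

*Proof.* Section 3.1 used only (2), (3) and the closure of $V$ under reading. We apply it with

$$V=\Pi,\quad p_0=\varepsilon_0,\quad t_\alpha=j_\alpha,\quad \alpha\cdot y=lsp(\alpha y),\quad c(\alpha,y)=f(\alpha y)-f(\alpha).$$

Identity (3) is immediate. To check (2), let $\gamma=lsp(\alpha u)$. Every $\delta\in\Pi$ that is contained in $\alpha uv$ and has $j_\delta\ge j_\gamma$ is contained in $\gamma v$. Otherwise $\delta_{i_\delta:j_\gamma}\in\Pi$ would be a suffix of $\alpha u$ longer than $\gamma$. Apply this first to the suffixes of $\alpha uv$ in $\Pi$, and then to the members of $\Pi^\circ$ that end inside $v$. We get

$$lsp(\alpha uv)=lsp(\gamma v),\qquad f(\alpha uv)-f(\alpha u)=f(\gamma v)-f(\gamma),$$

which is (2).

The substitution $M'_A(\alpha,\beta)=M_A(\alpha,\beta)+f(\alpha)$ now turns steps 2 and 3 into (6). It preserves the output because $f(\varepsilon_0)=0$. The restriction to $\succ$ omits only infinite terms: if $M_A(\alpha,\beta)$ is finite, then $\beta$ is a suffix of $\alpha y$ for some non-empty $y$, and so $\beta\succ\alpha$. $\square$

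### 3.4 Generalizations for weights

Suppose that a rule has weight $\nu(r,i,j)$ when it derives the interval $[i,j]$. Then we use $\nu(r,t_p+1,t_q)$ when updating $M_A(p,q)$ and regard $g_A$ as a function of a placed word. The proof is otherwise unchanged.

As in semiring parsing [5], one can also replace $(\min,+)$ by any commutative semiring. A derivation is determined by its first rule and its subtrees, and $u$ determines $m=p\cdot u$. So (5) counts every derivation exactly once. In particular, with the operations $(+,\times)$ and the weights $e^{-c_\alpha}$ and $e^{-\nu(r)}$, Algorithm 1 computes the partition function over labelings and derivations. It uses $O(|R|(nL)^3)$ arithmetic operations and no division.

## 4 Algorithm for interaction grammars

Fix a non-empty set $P\subseteq\Lambda\times\Lambda$. The *interaction grammar of depth* $d\ge1$ [13] has start symbol $S^d$ and the rules

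$$S^0\to a,\qquad S^0\to S^0S^0,\qquad S^k\to S^kS^k,\qquad S^k\to S^{k-1},\qquad S^k\to uS^{k-1}v,$$

where $a\in D\cup\{\varepsilon\}$, $1\le k\le d$ and $(u,v)\in P$. A rule of the last type has weight $\theta^k_{u,v}$, and all other rules have weight zero.

In [13] this case is reduced to shortest paths by an inclusion–exclusion argument over three overlapping intervals. With our states the reduction follows directly from (2).

**Theorem 4.** *For an interaction grammar of depth $d$, the value $M$ can be computed in $O((nL)^2(|D|+d|P|))$ time, plus $d$ all-pairs shortest path computations in acyclic graphs with at most $nL+1$ vertices.*

*Proof.* Let $V=\{p_0\cdot x\mid |x|\le n\}$. As in Section 3.2, we generate $V$ and tabulate $p\cdot w$ and $c(p,w)$ for every $w$ that is a letter or a word occurring in $P$. This takes $O((nL)^2(|D|+|P|))$ time. Define $\mu_k(p,q)$ by (4) with $A=S^k$. The empty word is now derivable at weight zero, so $\mu_k(p,p)=0$.

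A derivation from $S^k$ splits into a sequence of *blocks*, that is, derivations from $S^k$ whose first rule is not $S^k\to S^kS^k$. Conversely, any sequence of blocks can be joined at no cost. Blocks that yield $\varepsilon$ have weight zero and can be ignored.

For $t_p<t_q$, let $e_k(p,q)$ be the minimum in (4) restricted to a single block. By (2), costs add along a sequence of blocks. Hence $\mu_k(p,q)$ is the distance from $p$ to $q$ in the acyclic graph on $V$ with edge lengths $e_k$.

For $k=0$ a block yields one letter. So the graph has at most $|D||V|$ edges, given by $e_0(p,p\cdot a)\leftarrow c(p,a)$ for $a\in D$. One left-to-right pass from each source gives $\mu_0$ in $O(|D||V|^2)$ total time.

For $k\ge1$ a block starts with $S^k\to S^{k-1}$ or with $S^k\to uS^{k-1}v$. For the first case, initialize $e_k(p,q):=\mu_{k-1}(p,q)$. By (2), the second case is covered by the updates

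$$e_k(p,m\cdot v)\leftarrow c(p,u)+\mu_{k-1}(p\cdot u,m)+c(m,v)+\theta^k_{u,v}$$

over all $(u,v)\in P$ and $p,m\in V$ with $t_p+|u|\le t_m\le n-|v|$. These take $O(|P||V|^2)$ time. One all-pairs shortest path computation then gives $\mu_k$.

Finally, $M=\min_{q:\,t_q=n}\mu_d(p_0,q)$ by (3). $\square$

## 5 Conclusions

The polynomial bound for `GPB` inference rests on two facts. Contradicted patterns can be deleted one piece of the labeling at a time, which gives correctness. The leftmost surviving pattern determines all the others, which gives the running time.

Only the second fact requires a pattern to specify every letter of its interval. Algorithm 1 therefore remains correct for patterns with wildcards, although the number of states can then be exponential. It is polynomial for any family of such patterns that has polynomially many reachable states.

## References

[1] A. V. Aho and M. J. Corasick. Efficient string matching: an aid to bibliographic search. *Communications of the ACM*, 18(6):333–340, 1975.

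[2] R. Baeza-Yates and G. H. Gonnet. A new approach to text searching. *Communications of the ACM*, 35(10):74–82, 1992.

[3] Y. Bar-Hillel, M. Perles, and E. Shamir. On formal properties of simple phrase structure grammars. *Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung*, 14:143–172, 1961.

[4] J.-C. Chappelier, M. Rajman, R. Aragüés, and A. Rozenknop. Lattice parsing for speech recognition. In *TALN*, pages 95–104, 1999.

[5] J. Goodman. Semiring parsing. *Computational Linguistics*, 25(4), 1999.

[6] G. Katsirelos, N. Narodytska, and T. Walsh. The weighted CFG constraint. In *CPAIOR*, 2008. arXiv:0909.4456.

[7] M.-J. Nederhof and G. Satta. Probabilistic parsing as intersection. In *IWPT*, pages 137–148, 2003.

[8] C. Pasti, A. Opedal, T. Pimentel, T. Vieira, J. Eisner, and R. Cotterell. On the intersection of context-free and regular languages. In *EACL*, 2023. arXiv:2209.06809.

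[9] X. Qian, X. Jiang, Q. Zhang, X. Huang, and L. Wu. Sparse higher order conditional random fields for improved sequence labeling. In *ICML*, 2009.

[10] S. H. Sæther, J. A. Telle, and M. Vatshelle. Solving MaxSAT and #SAT on structured CNF formulas. arXiv:1402.6485, 2014.

[11] R. Takhanov. Computing a partition function of a generalized pattern-based energy over a semiring. arXiv:2305.17526, 2023.

[12] R. Takhanov and V. Kolmogorov. Inference algorithms for pattern-based CRFs on sequence data. In *ICML*, 2013. arXiv:1210.0508.

[13] R. Takhanov and V. Kolmogorov. Combining pattern-based CRFs and weighted context-free grammars. arXiv:1404.5475, 2014. Journal version: *Intelligent Data Analysis*, 26(1):257–272, 2022.

[14] T. Vieira, R. Cotterell, and J. Eisner. Speed-accuracy tradeoffs in tagging with variable-order CRFs and structured sparsity. In *EMNLP*, pages 1973–1978, 2016.

[15] N. Ye, W. S. Lee, H. L. Chieu, and D. Wu. Conditional random fields with high-order features for sequence labeling. In *NIPS*, 2009.
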